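\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\parens}[1]{\left( #1 \right)}
\newcommand{\Prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\ee}[2]{\mathcal{E}_{#1}\left[ #2 \right]}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{The Everlasting Database, One Block at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The everlasting database of Woodworth, Feldman, Rosset, and Srebro answers statistical queries forever and pays for its data out of query fees. It charges $O(\log M)$ for $M$ non-adaptive queries, and $\tilde O(\sqrt M)$ for $M$ queries that adapt only to one another. We prove these guarantees without differential privacy or a transfer theorem. The only tools are Hoeffding's inequality, the Gaussian moment generating function, and the Cauchy--Schwarz inequality, applied to one small block of the sample at a time. The proof saves a factor of $\log M$ in the adaptive cost. It also corrects a logarithmic dependence on the accuracy parameter.
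\end{abstract}

\section{Introduction}
Suppose that a research community shares one validation set. Each answer computed from it influences the next question, so the set gradually stops representing the population and has to be replaced. Ideally, the people whose questions wore it out would pay for the replacement.

Woodworth, Feldman, Rosset, and Srebro \cite{WFRS} showed that this can be arranged without knowing who asked what. Their main result (Theorems 1--4 there) is that the mechanism \textsc{EverlastingValidation} has four properties:
\begin{description}[noitemsep,topsep=2pt]
\item[Validity] With high probability no answer is ever off by more than $\tau$, however the queries are chosen.
\item[Sustainability] After an initial purchase, fees cover the cost of all data.
\item[Cost for non-adaptive users] With high probability, $M$ queries chosen in advance cost $O(\log M)$.
\item[Cost for autonomous users] With high probability, $M$ queries that depend only on one another's outcomes cost $\tilde O(\sqrt M)$.
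\end{description}
The difficulty lies in the last property. It requires showing that $n$ samples, protected by Gaussian noise, withstand about $n^2\tau^4$ adaptive queries with very high probability.

We prove this directly. Fix a block of about $1/\tau^2$ samples, and imagine replacing its contribution to every answer by the corresponding population mean. In the imagined interaction the analyst learns nothing about the block, and so is very unlikely to overfit it. In the real interaction, \emph{until the block is first overfit}, its contribution is already close to the population mean, and the noise masks the difference. Hence a first overfit is unlikely there too. A query that overfits no block does not overfit the sample.

This argument (Lemma~\ref{lem:block}) replaces all of the privacy machinery. We also shorten the treatment of truncated noise and the revenue calculation. The first three guarantees keep their original constants. For the fourth we obtain $O(\sqrt M\log M)$ in place of $O(\sqrt M\log^2M)$. With the noise variance of \cite{WFRS}, the constant in this bound necessarily depends on $\tau$ beyond the factor $1/\tau^2$ (Section~\ref{sec:optimality}). A slightly larger variance removes that dependence, and one proof covers both choices.

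\paragraph{Relationship to prior work}
The model, the mechanism, the prices, and the reduction to a single round are due to \cite{WFRS}, and we follow their proofs of the easier steps. That noise allows quadratically many adaptive queries was discovered by Dwork et al.~\cite{DFHPRRa} and sharpened in \cite{NS,BNSSSU}. The proof in \cite{WFRS} imports four results from this area: concentrated privacy of the Gaussian mechanism, its composition, its conversion to approximate differential privacy \cite{BS}, and the transfer theorem that turns privacy into generalization \cite{NS,BNSSSU}.

The simplest proof of a transfer theorem that we know is that of Jung et al.~\cite{JLNRSS}. It shows that the answers are close to posterior means, and separately that posterior means are close to population means. To apply it to Gaussian noise one still needs the other three results. The proof below needs none of the four, and no posterior distributions. The origins of its ingredients are discussed at the end of Section~\ref{sec:everlasting}.

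\section{Model formulation}
We use the model of \cite{WFRS}. Fix $\tau,\beta\in(0,1)$ and an unknown distribution $\D$ on $\X$. The database can buy independent samples from $\D$ at unit price. A query is a measurable function $q:\X\to[0,1]$. For a dataset $S$, write
\[
\E{q}=\mathbb{E}_{x\sim\D}[q(x)],\qquad \ee{S}{q}=\frac1{|S|}\sum_{x\in S}q(x),\qquad \Delta_S(q)=\ee{S}{q}-\E{q}.
\]
For $i=1,2,\dots$, a randomized \emph{querying rule} chooses $q_i$ from the history $(q_k,a_k,p_k)_{k<i}$. The database then returns an answer $a_i$ and a price $p_i$.

A \emph{user} is a fixed set of indices $u_1<\dots<u_M$, unknown to the database, and its cost is $\sum_j p_{u_j}$. The user is \textbf{non-adaptive} if its rules ignore the history. It is \textbf{autonomous} if its rules read only the triples with indices in $\{u_j\}$. All other rules are unrestricted.

The rules' coins are independent of the data and of the database's noise. We condition on these coins throughout, so all rules are deterministic. We use two standard facts. Hoeffding's inequality \cite{H} says that if $q$ is independent of $B\sim\D^m$, then
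\begin{equation}\label{eq:hoeffding}
\Prob{\abs{\Delta_B(q)}>\epsilon}\le 2e^{-2m\epsilon^2}.
\end{equation}
Also, $Z\sim\N(0,\sigma^2)$ satisfies $\E{e^{\lambda Z}}=e^{\lambda^2\sigma^2/2}$, and therefore $\Prob{|Z|>\gamma}\le 2e^{-\gamma^2/(2\sigma^2)}$.

\section{\textsc{ValidationRound}}\label{sec:round}
A round holds two independent datasets $S,T\sim\D^n$. It answers from $S$ for as long as $T$ confirms the answers. We include a parameter $\kappa\in[\tau^2,1]$ that affects only the noise variance, and we assume $\kappa n\ge1$. \emph{The choice $\kappa=1$ is exactly the algorithm of} \cite{WFRS}. In this section the prices are arbitrary numbers fixed in advance.

\begin{algorithm}[H]
\caption{\textsc{ValidationRound}$(\tau,\beta,n,S,T)$}
\begin{algorithmic}[1]
\STATE Let $I=\frac\beta4e^{n\tau^2/8}$, \ $L=\ln(8\kappa^2n^2/\beta)$, \ $\sigma^2=\tau^2/(32L)$
\FOR{$i=1,2,\dots$}
\IF{$i\le I$ \textbf{and} $\abs{\ee{S}{q_i}-\ee{T}{q_i}}\le\tau/2$}
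\STATE Answer $a_i=\ee{S}{q_i}+\xi_i$, where $\xi_i$ is a fresh $\N(0,\sigma^2)$ variable conditioned on $|\xi_i|\le\tau/4$
\ELSE
\STATE Set $\eta=i$ and \textbf{halt}
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

A halt is \emph{premature} if $\eta\le I$. The next three lemmas hold for every $\D$ and every sequence of querying rules.

\begin{lemma}\label{lem:valid}
With probability at least $1-\beta/2$, we have $\abs{a_i-\E{q_i}}\le\tau$ for all $i<\eta$.
\end{lemma}

\begin{lemma}\label{lem:nonadaptive}
A non-adaptive user causes a premature halt with probability at most $\beta$.
\end{lemma}

\begin{lemma}\label{lem:autonomous}
If $n\tau^2\ge48\sqrt M\,L$, then an autonomous user with at most $M$ queries causes a premature halt with probability at most $\beta$.
\end{lemma}

The set $T$ influences nothing except the time of the halt, so Hoeffding's inequality controls $\Delta_T$ on all queries. It also controls $\Delta_S$ on non-adaptive queries. This gives Lemmas~\ref{lem:valid} and~\ref{lem:nonadaptive}. For Lemma~\ref{lem:autonomous} we cut $S$ into blocks of about $32L/\tau^2$ samples and apply the following bound to each. The blocks exist only in the analysis. These short deductions are written out in Appendix~\ref{app:round}.

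\begin{lemma}[One block]\label{lem:block}
Let $S\sim\D^n$, and let $B$ consist of the samples at $m$ fixed positions of $S$. An analyst asks $q_1,\dots,q_M$, each a function of the preceding answers, and receives $a_j=\ee{S}{q_j}+Z_j$ with fresh noise $Z_j\sim\N(0,\sigma^2)$. If $mM\le n^2\sigma^2$, then for every $\epsilon>0$,
\[
\Prob{\exists j\le M:\ \abs{\Delta_B(q_j)}>\epsilon}\le\sqrt{2M}\,e^{-m\epsilon^2/2}.
\]
\end{lemma}
\begin{proof}
Call this event $F$, and view it as a set of pairs $(S,a)$, where $a=(a_1,\dots,a_M)$. Define the following functions of $S$ and $a_1,\dots,a_{j-1}$:
\[
c_j=\frac1n\Big(m\,\E{q_j}+\sum_{x\in S\setminus B}q_j(x)\Big),\qquad
h_j=\frac mn\,\Delta_B(q_j)\cdot\mathbf 1\{\abs{\Delta_B(q_j)}\le\epsilon\}.
\]
Let $\mathbb P_0$ be the law of $(S,a)$ when the analyst is instead given the answers $a_j=c_j+Z_j$. Let $\mathbb P_1$ be the law when the answers are $a_j=c_j+h_j+Z_j$.

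Under $\mathbb P_0$ the answers never use $B$, so the queries are independent of $B$. By \eqref{eq:hoeffding}, $\mathbb P_0[F]\le2Me^{-2m\epsilon^2}$.

Whenever $\abs{\Delta_B(q_j)}\le\epsilon$, we have $c_j+h_j=\ee{S}{q_j}$. So, with the same data and noise, the real interaction and the $\mathbb P_1$ interaction ask the same queries up to and including the first one with $\abs{\Delta_B(q_j)}>\epsilon$. Thus $\Prob{F}=\mathbb P_1[F]$.

Dividing the Gaussian densities of the successive answers gives
\[
\Lambda=\frac{d\mathbb P_1}{d\mathbb P_0}=\prod_{j=1}^M\exp\parens{\frac{h_j(a_j-c_j)}{\sigma^2}-\frac{h_j^2}{2\sigma^2}}.
\]
Under $\mathbb P_0$, given $S$ and the earlier answers, $h_j$ is fixed and $a_j-c_j\sim\N(0,\sigma^2)$. The square of the $j$th factor therefore has conditional mean $e^{h_j^2/\sigma^2}$. Since $h_j^2/\sigma^2\le m^2\epsilon^2/(n^2\sigma^2)\le m\epsilon^2/M$, integrating out $a_M,\dots,a_1$ in turn yields $\mathbb E_0[\Lambda^2]\le e^{m\epsilon^2}$. By Cauchy--Schwarz,
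\[
\Prob{F}=\mathbb E_0[\Lambda\mathbf 1_F]\le\sqrt{\mathbb E_0[\Lambda^2]\,\mathbb P_0[F]}\le\sqrt{2M}\,e^{-m\epsilon^2/2}.\qedhere
\]
\end{proof}

\section{\textsc{EverlastingValidation} and pricing}\label{sec:everlasting}
The full mechanism of \cite{WFRS} runs rounds on datasets that triple in size. Every query pays a small base price. A query that ends a round also covers any shortfall in the cost of the next datasets. Below, the \emph{capital} is the revenue so far minus all spending after the initial purchase. We have rounded $N_0$ up to an integer.

\begin{algorithm}[H]
\caption{\textsc{EverlastingValidation}$(\tau,\beta)$}
\begin{algorithmic}[1]
\STATE Let $N_0=\lceil18\ln(8/\beta)/\tau^2\rceil$, \ $N_t=3^tN_0$, \ $\beta_t=\beta/2^{t+1}$
\STATE Spend the initial budget $2N_0$ on $S_0,T_0\sim\D^{N_0}$
\FOR{$t=0,1,\dots$}
\STATE Run \textsc{ValidationRound}$(\tau,\beta_t,N_t,S_t,T_t)$, starting from the first unanswered query
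\STATE When the $i$th query overall is answered, charge it the \emph{base price} $96/(\tau^2i)$
\STATE When a query halts the round, charge it the \emph{surcharge} $\max\{0,\,6N_t-\text{capital}\}$
\STATE Spend $6N_t$ on $S_{t+1},T_{t+1}\sim\D^{N_{t+1}}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Write $I_t,L_t,\sigma_t$ for the parameters of round $t$. Condition on everything that happens before $S_t,T_t$ are drawn. This fixes the first query of the round and its index. It also fixes the total price that each query will have paid if it is answered in this round. The remaining queries of a non-adaptive or autonomous user form a user of the same kind. Hence Lemmas~\ref{lem:valid}--\ref{lem:autonomous} apply to every round that is reached, and we can add their failure probabilities using $\sum_t\beta_t=\beta$. We also record that
\begin{equation}\label{eq:quota}
\ln I_t=\frac{N_t\tau^2}{8}-\ln\frac{8\cdot2^t}{\beta}\ \ge\ \tau^2\parens{\frac{N_t}{8}-\frac{(t+1)N_0}{18}}>0.
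\end{equation}

All four theorems hold for every $\D$, every sequence of querying rules, and every $\kappa\in[\tau^2,1]$.

\begin{theorem}[Validity]\label{thm:validity}
With probability at least $1-\beta/2$, every answer satisfies $\abs{a_i-\E{q_i}}\le\tau$.
\end{theorem}
\begin{proof}
Sum the failure probabilities $\beta_t/2$ from Lemma~\ref{lem:valid}.
\end{proof}

\begin{theorem}[Sustainability]\label{thm:sustain}
Revenue covers every purchase after the initial one, and almost surely every query is answered.
\end{theorem}
\begin{proof}
The surcharge raises the capital to at least $6N_t$, the price of the next datasets. A query that is never answered would be rejected as the first query of all sufficiently late rounds. Since $I_t\ge1$, Lemma~\ref{lem:nonadaptive} shows that round $t$ rejects its first query with probability at most $\beta_t$, which tends to zero.
\end{proof}

\begin{lemma}\label{lem:revenue}
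A halt that is not premature carries no surcharge.
\end{lemma}
It suffices to compare lifetime revenue with lifetime spending, so there is no need to bound the number of queries in earlier rounds. The calculation is in Appendix~\ref{app:revenue}.

\begin{theorem}[Cost for non-adaptive users]\label{thm:nonadaptive}
With probability at least $1-\beta$, a non-adaptive user with $M$ queries pays at most $\frac{96}{\tau^2}(1+\ln M)$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:nonadaptive} and~\ref{lem:revenue}, with probability at least $1-\beta$ the user pays no surcharge. As $u_j\ge j$, its base prices total at most $\frac{96}{\tau^2}\sum_{j\le M}\frac1j\le\frac{96}{\tau^2}(1+\ln M)$.
\end{proof}

\begin{theorem}[Cost for autonomous users]\label{thm:autonomous}
With probability at least $1-\beta$, an autonomous user with $M$ queries pays at most
\[
\frac{2700\sqrt M}{\tau^2}\,\ln\parens{\frac{144\sqrt M}{\beta}\cdot\frac{\kappa}{\tau^2}}.
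\]
\end{theorem}
\begin{proof}
Call round $t$ \emph{small} if $N_t\tau^2<48\sqrt M\,L_t$. By Lemmas~\ref{lem:autonomous} and~\ref{lem:revenue}, with probability at least $1-\beta$ the user pays surcharges only in small rounds.

To bound the size of a small round, put $x=\kappa N_t/\beta$ and $y=\kappa\sqrt M/(\beta\tau^2)\ge1$. Since $\kappa N_t\ge\tau^2N_t\ge16\cdot2^t$, we have $L_t=\ln\parens{16\cdot2^t\kappa^2N_t^2/\beta}\le3\ln x$. In a small round, then, $x<48yL_t\le144y\ln x\le144y\sqrt x$. Hence $L_t\le6\ln(144y)$, and
\[
N_t\le N^*:=288\sqrt M\ln(144y)/\tau^2.
\]
Each surcharge is at most $6N_t$ and the $N_t$ triple, so the user's surcharges total at most $9N^*$. Its base prices total at most $\frac{96}{\tau^2}(1+\ln M)\le N^*/3$. Finally, $(9+\frac13)\cdot288<2700$.
\end{proof}

Theorem 4 of \cite{WFRS} states the bound $c_0\sqrt M\ln^2(M/\beta)/\tau^2$. A bound of that form needs $M/\beta$ to stay away from $1$, so suppose $M/\beta\ge2$.
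\begin{itemize}[noitemsep,topsep=2pt]
\item For $\kappa=1$, Theorem~\ref{thm:autonomous} implies that bound with $c_0$ depending only on $\tau$. The constant is absolute when $\ln(1/\tau)=O(\ln^2(M/\beta))$, for example when $M\ge1/\tau$. By Proposition~\ref{prop:tau} below, no constant works for all $\tau$ and $M$.
\item For $\kappa=\tau^2$, Theorem~\ref{thm:autonomous} implies that bound with one absolute constant for all $\tau$ and $M$.
\end{itemize}

\paragraph{Relationship to prior work on adaptive data analysis}
Each ingredient of Lemma~\ref{lem:block} has a precedent. Transferring a tail bound from an experiment in which queries and data are independent is the idea behind max-information \cite{DFHPRRb}. Esposito, Gastpar, and Issa \cite{EGI} make such transfers with H\"older's inequality. The computation of $\mathbb E_0[\Lambda^2]$ is the order-two case of the usual R\'enyi divergence calculation for Gaussians \cite{BS}.

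The closest argument is the typical stability of Bassily and Freund \cite{BF}. They compare noisy answers with those of an oracle that knows the distribution, and discard atypical histories. Their comparison involves the whole dataset, and does not beat a linear number of queries (see the discussion in \cite{FS18}). The same is true of Lemma~\ref{lem:block} with $m=n$. The quadratic gain comes from taking $m$ small.

Feldman and Steinke use blocks inside a mechanism \cite{FS17} and leave out single samples in an analysis \cite{FS18}, and Blanc \cite{Blanc} leaves out many samples. The last two analyses pass through mutual information, which needs a further amplification step to reach high probability. Shenfeld and Ligett \cite{SL} avoid differential privacy by combining posterior distributions with a new stability notion. What we add is the combination of an oracle comparison on one small block with a cutoff at that block's first overfit. We have not seen this combination elsewhere.

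\section{Optimality}\label{sec:optimality}
As observed in \cite{WFRS}, the lower bounds of \cite{HU,SU} make the growth rate $\sqrt M$ optimal up to logarithms. The factor $1/\tau^2$ is another matter. For a fixed number of queries, Gribelyuk et al.~\cite{G+} recently reached $\tilde O(\sqrt M/\tau+1/\tau^2)$ samples with a more elaborate mechanism based on differential privacy.

For the present mechanism with $\kappa=1$, it is natural to ask whether $\tau$ must appear inside the logarithm of Theorem~\ref{thm:autonomous}. It disappears in \cite{WFRS} because the last step of their proof replaces $N_t$ by $M$ inside a logarithm, although $N_t$ can be far larger. Some extra dependence on $\tau$ is in fact necessary.

\begin{proposition}\label{prop:tau}
Let $\kappa=1$ and $\beta=1/2$. For every $c$ there are $\tau$, $M$, $\D$, and an autonomous user with $M$ queries who pays more than $c\sqrt M\ln^2(M/\beta)/\tau^2$ with probability greater than $\beta$.
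\end{proposition}

The reason is that $\sigma_t/\tau\to0$ as $\tau\to0$ when $\kappa=1$, so the early rounds are almost noiseless. The choice $\kappa=\tau^2$ prevents this. The proof is in Appendix~\ref{app:tau}, and Theorems~\ref{thm:validity}--\ref{thm:autonomous} do not use it.

\section{Conclusion and extensions}
The guarantees of \textsc{EverlastingValidation} follow from Hoeffding's inequality and one Gaussian change of measure. The constants improve along the way. One round supports $n^2\tau^4/(2304L^2)$ autonomous queries, where \cite{WFRS} has $175760$ in place of $2304$. We have not treated \textsc{EverlastingTO}, the alternative mechanism of \cite{WFRS}. Our argument also relies on an empirical mean being an average of block means, and we leave open whether general low-sensitivity queries admit an equally short proof.

\begin{thebibliography}{99}
\bibitem{BF} R.~Bassily and Y.~Freund. Typical stability. arXiv:1604.03336, 2016.
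\bibitem{BNSSSU} R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman. Algorithmic stability for adaptive data analysis. In \emph{STOC}, 2016.
\bibitem{Blanc} G.~Blanc. Subsampling suffices for adaptive data analysis. In \emph{STOC}, 2023. arXiv:2302.08661.
\bibitem{BS} M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.
\bibitem{DFHPRRa} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Preserving statistical validity in adaptive data analysis. In \emph{STOC}, 2015.
\bibitem{DFHPRRb} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Generalization in adaptive data analysis and holdout reuse. In \emph{NIPS}, 2015.
\bibitem{EGI} A.~R.~Esposito, M.~Gastpar, and I.~Issa. Generalization error bounds via R\'enyi-, $f$-divergences and maximal leakage. arXiv:1912.01439, 2019.
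\bibitem{FS17} V.~Feldman and T.~Steinke. Generalization for adaptively-chosen estimators via stable median. In \emph{COLT}, 2017.
\bibitem{FS18} V.~Feldman and T.~Steinke. Calibrating noise to variance in adaptive data analysis. In \emph{COLT}, 2018.
\bibitem{G+} E.~Gribelyuk, H.~Lin, X.~Lyu, M.~Majid, D.~P.~Woodruff, H.~Yu, and S.~Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.
\bibitem{HU} M.~Hardt and J.~Ullman. Preventing false discovery in interactive data analysis is hard. In \emph{FOCS}, 2014.
\bibitem{H} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.
\bibitem{JLNRSS} C.~Jung, K.~Ligett, S.~Neel, A.~Roth, S.~Sharifi-Malvajerdi, and M.~Shenfeld. A new analysis of differential privacy's generalization guarantees. In \emph{ITCS}, 2020.
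\bibitem{NS} K.~Nissim and U.~Stemmer. On the generalization properties of differential privacy. arXiv:1504.05800, 2015.
\bibitem{SL} M.~Shenfeld and K.~Ligett. Generalization in the face of adaptivity: A Bayesian perspective. In \emph{NeurIPS}, 2023.
\bibitem{SU} T.~Steinke and J.~Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. In \emph{COLT}, 2015.
\bibitem{WFRS} B.~Woodworth, V.~Feldman, S.~Rosset, and N.~Srebro. The everlasting database: Statistical validity at a fair price. In \emph{NeurIPS}, 2018. arXiv:1803.04307.
\end{thebibliography}

\appendix

\section{Proofs from Section~\ref{sec:round}}\label{app:round}
As in \cite{WFRS}, consider the \emph{unchecked run}, which answers every query with $\ee{S}{q_i}+\xi_i$ and never halts. With the same data and noise, it asks the same queries as the real run up to and including $q_\eta$. In this appendix, $q_i$ denotes the $i$th query of the unchecked run. These queries are independent of $T$, so \eqref{eq:hoeffding} gives
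\begin{equation}\label{eq:T}
\Prob{\exists i\le I:\ \abs{\Delta_T(q_i)}>\tau/4}\le2Ie^{-n\tau^2/8}=\beta/2.
\end{equation}
Outside this event, a premature halt forces $\abs{\Delta_S(q_\eta)}>\tau/4$. For Lemmas~\ref{lem:nonadaptive} and~\ref{lem:autonomous} it therefore suffices to show that
\begin{equation}\label{eq:S}
\Prob{\exists j:\ u_j\le I\text{ and }\abs{\Delta_S(q_{u_j})}>\tau/4}\le\beta/2.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
For $i<\eta$, the error $a_i-\E{q_i}$ is the sum of $\xi_i$, $\ee{S}{q_i}-\ee{T}{q_i}$, and $\Delta_T(q_i)$. Outside the event in \eqref{eq:T}, their absolute values are at most $\tau/4$, $\tau/2$, and $\tau/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nonadaptive}]
The user's queries are independent of $S$, so the calculation in \eqref{eq:T} also proves \eqref{eq:S}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:autonomous}]
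In the unchecked run, each of the user's queries is a function of the user's own earlier answers. Put $K=n\tau^2$. Since $L>1$, $K\ge48\sqrt M L$, and $\kappa\ge\tau^2$, we have
\[
2M\le K^2\qquad\text{and}\qquad K^2e^{-L}\le\beta/8.
\]
Let $b=\lceil32L/\tau^2\rceil$, so that $b\le33L/\tau^2\le n$. Split $S$ into $\lfloor n/b\rfloor\le K$ blocks with sizes between $b$ and $2b$. Each block meets the size condition of Lemma~\ref{lem:block}, because
\[
2bM\le\frac{66LM}{\tau^2}\le\frac{K^2}{32L\tau^2}=n^2\sigma^2.
\]

Suppose first that the user's answers carry untruncated Gaussian noise. As $\Delta_S$ is a weighted average of the $\Delta_B$, the event in \eqref{eq:S} requires a deviation above $\tau/4$ on some block. By Lemma~\ref{lem:block}, its probability is at most
\[
K\sqrt{2M}\,e^{-b\tau^2/32}\le K^2e^{-L}\le\beta/8.
\]
The truncated version is obtained by conditioning on all of the user's noise variables lying in $[-\tau/4,\tau/4]$. That condition is independent of $S$ and fails with probability at most $2Me^{-L}\le\beta/8<1/2$. Conditioning on it therefore at most doubles any probability, which proves \eqref{eq:S}.
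\end{proof}

\section{Proof of Lemma~\ref{lem:revenue}}\label{app:revenue}
\begin{proof}
If the halt of round $t$ is not premature, at least $\lfloor I_t\rfloor$ queries have been answered in all. By \eqref{eq:quota} and $3^t\ge2t+1$, the revenue so far is at least
\[
\frac{96}{\tau^2}\sum_{i\le I_t}\frac1i\ \ge\ \frac{96}{\tau^2}\ln I_t\ \ge\ 12N_t-6(t+1)N_0\ \ge\ 9N_t-3N_0\ =\ \sum_{s=0}^t6N_s.
\]
The right side is all spending after the initial purchase, including the purchase now due. So the capital is already at least $6N_t$.
\end{proof}

\section{Proof of Proposition~\ref{prop:tau}}\label{app:tau}
\begin{proof}
We fix a large integer $t$ and then let $\tau\to0$. Let $d=4^t$, and let $\D$ be uniform on $\{1,\dots,d\}$. The user makes the first $M=(t+1)(d+1)$ queries, in $t+1$ batches that each run a standard overfitting attack. A batch asks for the indicator of each point $j$, and then for the indicator of the set $G$ of points whose answers exceeded $1/d$.

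Imagine $S_0,\dots,S_t$ drawn in advance. Let $e_{s,j}$ be the frequency of $j$ in $S_s$ minus $1/d$, and let $V_s=\sum_j(e_{s,j})_+$. Consider three events.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item All answers are $\tau$-accurate. By Theorem~\ref{thm:validity}, this has probability at least $3/4$.
\item The noise in the user's answers satisfies $\sum_{i\le M}|\xi_i|<\tau$. The sum has mean at most $M\sigma_0=o(\tau)$, so this has probability $1-o(1)$.
\item $V_s>2\tau$ for all $s\le t$. By the central limit theorem, $\sqrt{N_s}\,V_s$ converges in law to $W=d^{-1/2}\sum_j(g_j-\bar g)_+$, where $g_1,\dots,g_d$ are independent standard Gaussians with average $\bar g$. Since $(g_j-\bar g)_+\ge(g_j)_+-|\bar g|$ and $\E{(g_j)_+}>1/3$, Chebyshev's inequality gives $\mathbb P[W\le\sqrt d/4]=O(1/d)$. For large $t$ and small $\tau$ we also have $2\tau\sqrt{N_s}\le2\sqrt{50\cdot3^t}<\sqrt d/4$. So this event has probability $1-O(t4^{-t})-o(1)$.
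\end{enumerate}
For large $t$ and small enough $\tau$, all three hold with probability greater than $1/2$. Assume that they do.

Suppose a whole batch were answered within one round $s\le t$. Then $j\in G$ exactly when $e_{s,j}+\xi>0$, where $\xi$ is the noise in the answer for $j$. For all real $e$ and $\xi$ we have $e\cdot\mathbf 1\{e+\xi>0\}\ge e_+-|\xi|$. The last answer of the batch would therefore be too large by at least $V_s-\sum_{i\le M}|\xi_i|>\tau$, contradicting (i).

Thus each batch advances the round number until that number exceeds $t$. After $t+1$ batches the user alone has paid for $S_{t+1}$ and $T_{t+1}$, which cost $6N_t\ge3^t/\tau^2$. On the other hand, $\sqrt M\ln^2(2M)=O(2^tt^{5/2})$, so the cost exceeds $c\sqrt M\ln^2(2M)/\tau^2$ once $t$ is large.
\end{proof}

\end{document}
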